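# BRIDGE-STORM: Optimal Accuracy per Pass for Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a first-order method can minimize a regularized average of $n$ smooth, strongly convex functions in a given number of passes over the data. One pass of SGD leaves a squared error of order $1/n$. The known upper and lower bounds for variance-reduced methods place the best error after $P$ passes only at $n^{-\Theta(P)}$. We show that the exponent is exactly $P+1$.

Our algorithm, BRIDGE-STORM, reads a shuffled data set once, evaluates two gradients per component, and stores a constant number of vectors. Its squared error is $O(\kappa\log(n/\kappa)/n^2)$, where $\kappa$ is the condition number. This bound is optimal up to an absolute constant, and with one gradient per component the error cannot go below $1/n$. A multi-pass version gains a further factor $\widetilde O(\kappa/n)$ in each pass, and a lower bound for all randomized methods matches it up to logarithmic factors. The guarantees allow any convex regularizer or constraint and need no continuity of the Hessian. Finally, a horizon-free version stays within $O(\sqrt{\log n}/n)$ of the empirical risk minimizer of a stream at each time $n$, so it inherits that minimizer's limit law, Gaussian or not.

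## 1 Introduction

This paper concerns the regularized finite-sum problem
$$\min_{x\in\mathbb R^d}\ \Phi(x):=F(x)+\psi(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the components $f_i$ are smooth and strongly convex and $\psi$ is convex. Regularized empirical risk minimization (ERM) is the main example. When $n$ is much larger than the condition number $\kappa$, one can often afford only a few passes over the data. When the data arrive as a stream, only one pass is possible. We ask how close to the minimizer $x^*$ one can get in $P$ passes.

SGD with random reshuffling has squared error $\widetilde O(1/(nP^2))$ [16, 17]. Variance reduction (VR) gives linear convergence [7, 12], and SVRG with long epochs gains a factor $O(\kappa/n)$ for each full gradient it computes [11]. The resulting complexity is optimal up to a constant factor for broad classes of methods [10, 11]. That constant, however, sits in the exponent of the error, so the best error after $P$ passes is known only to be $n^{-\Theta(P)}$. A full gradient also consumes an entire pass. These results therefore do not say whether a single pass can do better than $1/n$.

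A separate literature compares one-pass methods with ERM on i.i.d. data. For unconstrained problems with a regular Hessian, several methods match the leading term of the risk of ERM [9, 14, 20]. For ROOT-SGD the next term has order $n^{-3/2}$ [14]. These guarantees rest on a local linear expansion around the population minimizer. They do not apply to a fixed data set, and their extensions to constraints require nondegeneracy conditions [6, 8].

**Our contributions:** We show that the optimal squared error after $P$ passes is $\widetilde\Theta(n^{-(P+1)})$. The first pass gains a factor $n^2$ and each later pass gains a factor $n$. For one pass we determine the error up to an absolute constant, including its dependence on $\kappa$ and a necessary logarithm. Our main lower bound allows unlimited memory, an adaptive order, and many queries in each visit to a component. We also show that the second gradient evaluation per component is essential. Table 1 summarizes these results.

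In the appendix we give a version of our algorithm that does not need to know $n$. On an i.i.d. stream it is asymptotically equivalent to ERM for every convex regularizer, with no nondegeneracy condition.

**Table 1.** Expected squared distance to $x^*$ after $P$ passes, for fixed $\kappa$ and $P$. The SVRG row counts an SGD warm start and $P-1$ long epochs, which is what fits in $Pn$ visits.

| Method | Gradients per visit | Error |
|---|---|---|
| Shuffled SGD [16, 17] | 1 | $\widetilde O(1/(nP^2))$ |
| SVRG with long epochs [11] | 2 | $O(1/n^{P})$ |
| BRIDGE-STORM, $P=1$ (ours) | 2 | $O(\log n/n^2)$ |
| BRIDGE-STORM-MP (ours) | 2 | $O(\log^P n/n^{P+1})$ |
| Lower bound, $P=1$ (ours) | 1 | $\Omega(1/n)$ |
| Lower bound, $P=1$ (ours) | any | $\Omega(\log n/n^2)$ |
| Lower bound, all $P$ (ours) | any | $\Omega(1/n^{P+1})$ |

### 1.1 Related work

**Variance reduction and shuffling for finite sums:** With standard tuning, the guarantees of SVRG [12], SAGA [7], SARAH [19] and Katyusha [1] improve by a constant factor per pass once $n\ge\kappa$. Hannah et al. [11] observe that longer epochs save a factor $\log(n/\kappa)$. With slightly more than $Pn$ visits, their method after a warm start also reaches error $O(n^{-(P+1)})$. It does so by returning to components after the last full gradient, which a $P$-pass method cannot do. Our lower bound shows that this exponent stays optimal until almost a whole further pass has been spent.

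Sampling without replacement is analyzed in [15, 16, 17, 24], among many other works. The lower bounds in [4, 21, 22] concern shuffled SGD with a constant step size. Our main lower bound covers all randomized methods. It uses the technique of hiding random orthogonal directions behind flat regions [3, 25], which we apply to a tree of directions.

**One-pass methods that compete with ERM:** Averaged SGD is asymptotically efficient [20], but with polynomial step sizes its law can approach the limit as slowly as $n^{-1/4}$ [2]. Frostig et al. [9] compete with ERM through a streaming form of SVRG. The closest work to ours is ROOT-SGD [14], which runs the recursive estimator of STORM [5] with weights $1/t$ after a burn-in. We use the same estimator, with different step sizes and a different martingale.

For constrained and nonsmooth problems, [6, 8] give efficient online methods under an active manifold and a nondegeneracy condition. Without such conditions the limit law of ERM need not be Gaussian [13]. We need neither condition. On the other hand, we assume that each component is strongly convex, which those works do not.

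### 1.2 Problem definition and assumptions

We write $\|\cdot\|$ for the Euclidean norm and $[n]$ for $\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants. We make two assumptions.

**1. Smooth and strongly convex components:** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa:=L/\mu$.

**2. Convex regularizer:** The function $\psi$ is proper, closed and convex, and its proximal map is available. The initial point $x_0$ satisfies $\partial\psi(x_0)\ne\emptyset$.

Convex components with a strongly convex regularizer are also covered, by moving a quadratic from $\psi$ into the components. We measure the size of an instance by
$$\sigma^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)-\nabla F(x^*)\|^2,\qquad \Gamma:=\operatorname{dist}(0,\partial\Phi(x_0)),\qquad V^2:=\sigma^2+\kappa\Gamma^2 .$$

A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *visit* is a run of consecutive queries to the same component, and a *pass* visits each component at most once. Our algorithms use only gradients. As usual in dimension-free complexity, the number of queries an algorithm makes may not grow with $d$.

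## 2 Our algorithms

Throughout, $\tau$ is the smallest power of two with $\tau\ge10^4\kappa$, and
$$b_t:=\frac{t(n-t)}{n},\qquad\text{so that}\qquad\frac1{b_t}=\frac1t+\frac1{n-t}.$$
We have not optimized the constants.

---
**Algorithm 1: BRIDGE-STORM**

**Input:** initial point $x_0$. **Parameters:** $T=n-\tau$ and $\gamma_t=8/(\mu b_t)$.

1. Draw a uniformly random permutation $\pi$ of $[n]$.
2. Set $x_\tau=x_0$ and $d_\tau=\frac1\tau\sum_{s\le\tau}\nabla f_{\pi(s)}(x_0)$.
3. For $t=\tau,\dots,T-1$, with $i=\pi(t+1)$, set
$$x_{t+1}=\operatorname{prox}_{\gamma_t\psi}(x_t-\gamma_td_t),\qquad d_{t+1}=\nabla f_i(x_{t+1})+\frac t{t+1}\big(d_t-\nabla f_i(x_t)\big).\tag{2}$$

**Output:** $x_{\rm out}=x_T$.

---
**Algorithm 2: BRIDGE-STORM-MP**

**Input:** initial point $y_0=x_0$ and number of passes $P$. Set $c_1=\dots=c_n=0$.

For $k=1,\dots,P$:

1. Let $\bar c=\frac1n\sum_ic_i$. Run Algorithm 1 from $y_{k-1}$, with a fresh permutation, on the components $f_i(x)-\langle c_i-\bar c,x\rangle$. Call its output $y_k$.
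2. While visiting $i=\pi(t)$, record $c_i'=\nabla f_i(x_s)$, where $s$ is the integer in $[\tau,T]$ closest to $t-1$. Visit the last $n-T$ components for this purpose only.
3. Replace each $c_i$ by $c_i'$.

**Output:** $x_{\rm out}=y_P$.

---

The main departure from earlier methods is the step size. It decreases during the first half of the pass and *increases* during the second half. Its reciprocal is proportional to $b_t$, the variance of a Brownian bridge on $[0,n]$. The step sizes sum to only $O(\log n/\mu)$, yet the last ones have order $1/L$.

Algorithm 2 uses the gradients from one pass as control variates in the next. It keeps them in a table, as SAGA [7] does. Both algorithms evaluate at most two gradients per visit.

**Theorem 2.1.** *Under Assumptions 1 and 2, if $n\ge4\tau$, then BRIDGE-STORM satisfies*
$$\mathbb E\|x_{\rm out}-x^*\|^2\le C\,\frac{\kappa\sigma^2\log(n/\kappa)+\kappa^2\Gamma^2}{\mu^2n^2}.$$
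*Moreover, $\mathbb E[\Phi(x_{\rm out})-\Phi(x^*)]$ is at most $3L$ times the right-hand side.*

For $n<4\tau$, the initial point already has squared error $O(\kappa^2\Gamma^2/(\mu n)^2)$.

**Theorem 2.2.** *Under Assumptions 1 and 2, if $n\ge\max\{4\tau,\kappa^3\}$, then for every $P\ge1$ BRIDGE-STORM-MP satisfies*
$$\mathbb E\|x_{\rm out}-x^*\|^2\le\frac{V^2}{\mu^2n}\left(\frac{C\kappa\log(n/\kappa)}{n}\right)^{P}.$$

The next theorem shows that the powers of $n$ and $\kappa$ in these bounds cannot be improved. It also shows that the logarithm is necessary for one pass.

**Theorem 2.3.** *Let $6\le\kappa\le n$, and let $Q$ be any bound on the number of queries. In each case below there is a dimension $d$ such that every randomized algorithm has the stated error on some instance with $\psi=0$ and $V>0$ that satisfies Assumption 1.*

*(a) Let $P\ge1$, $0<\delta\le1$ and $n\ge2(P+1)^2/\delta$. If the algorithm makes at most $(P+1-\delta)n$ visits, then*
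$$\mathbb E\|x_{\rm out}-x^*\|^2\ge\left(\frac{c\,\delta}{P+1}\right)^{P+1}\frac{V^2}{\mu^2n}\left(\frac\kappa n\right)^P.$$

*(b) If the algorithm makes at most $n$ visits, then*
$$\mathbb E\|x_{\rm out}-x^*\|^2\ge c\,\frac{\kappa V^2\log(n/\kappa)}{\mu^2n^2}.$$

Together, the three theorems give the exact number of passes needed for a polynomially small error.

**Corollary 2.4.** *Fix $\kappa\ge6$, $\delta\in(0,1]$ and a non-integer $a>1$. For all large $n$, the guarantee $\mathbb E\|x_{\rm out}-x^*\|^2\le n^{-a}V^2/\mu^2$ is attained in $\lfloor a\rfloor$ passes. No algorithm attains it with $(\lfloor a\rfloor-\delta)n$ visits.*

By Theorem 2.3(b), more than two gradients per visit cannot improve the order of the one-pass error. One gradient is not enough, whatever the step sizes, momentum, averaging or order.

**Theorem 2.5.** *Let $n\ge2$. Consider any randomized algorithm that observes one gradient of each component and nothing else. There is an instance with $d=1$, $\kappa=3$, $\psi=0$ and $V>0$ on which $\mathbb E|x_{\rm out}-x^*|^2\ge cV^2/(\mu^2n)$.*

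The step sizes of Algorithm 1 depend on $n$. Appendix F removes this dependence with the algorithm BRIDGE-STORM-HF.

**Theorem 2.6.** *Let $f_1,f_2,\dots$ be i.i.d. random functions. Suppose that Assumptions 1 and 2 hold and that $\mathbb E\|\nabla f_1(x_0)\|^2<\infty$. Let $x_n^*$ minimize $\frac1n\sum_{i\le n}f_i+\psi$. BRIDGE-STORM-HF reads the stream once. At time $n$ it uses $O(\log n)$ gradients of $f_n$ and $O(d\log n)$ memory, and for $n\ge4\tau$ it reports a point $\bar x_n$ with*
$$\mathbb E\|\bar x_n-x_n^*\|^2\le A\,\frac{\log n}{n^2},$$
*where $A<\infty$ does not depend on $n$.*

In particular, $\sqrt n(\bar x_n-x_n^*)\to0$ in $L^2$. Whenever the centered and $\sqrt n$-scaled ERM has a limit law, $\bar x_n$ has the same one.

## 3 Overview of main ideas and analysis

This section is informal. The complete proofs are in the appendix.

### 3.1 Choosing the step sizes

As a warm-up, take $\psi=0$, let $\mu$, $L$ and $\sigma$ be of order one, and pretend that the samples are independent. The vector $td_t$ estimates the sum of the first $t$ gradients at the current point. Let $\mathbf D_t$ be its mean square and let $\mathbf E_t$ be the mean square of its error. The final squared distance to $x^*$ is about $(\mathbf D_T+\mathbf E_T)/n^2$. We bound these two quantities in terms of each other, a scheme used for adaptive STORM in [26].

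**Bounding $\mathbf D_t$:** With step size $1/b$, each iteration removes a fraction $1/b$ of $td_t$ and adds a fresh gradient of unit size. Hence $\mathbf D_t\approx b$.

**Bounding $\mathbf E_t$:** Each step has length about $\sqrt{\mathbf D_t}/(tb)$. A single sample estimates the effect of this step on $t$ gradients, so the step adds $\mathbf D_t/b^2\approx1/b$ to $\mathbf E_t$.

A constant step size therefore gives the error $(b+n/b)/n^2$, which is at best $n^{-3/2}$. Now let $b$ change by $O(1)$ per iteration. Then $\mathbf D_t$ still follows $b_t$, and the error becomes $(b_T+\sum_t1/b_t)/n^2$. Only the last value of $b_t$ enters the first term. The choice $b_t\approx\min\{t,n-t\}$ gives $\log n/n^2$.

### 3.2 Shuffled data

Without replacement, the next component is a biased sample of $F$. The bias is largest at the end of the pass, where our steps are large.

We therefore compare $d_t$ with the gradient of the *unread* components. The next component is unbiased for their average, and that average is itself a martingale, as in Serfling's analysis of sampling without replacement [23]. After centering at $x^*$, the error of $d_t$ is an exact martingale. The price is an extra increment of size $\frac n{n-t}\|x_t-x^*\|$. The iterates approach $x^*$ just fast enough for its square to be $O(1/b_t)$ as well.

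### 3.3 Lower bounds

We hide one direction for every word $i_1i_2\cdots i_k$ of distinct indices with $k\le P+1$. An algorithm finds this direction only by visiting $i_1,\dots,i_k$ in that order. The directions of length $P+1$ carry squared mass of order $n^{-(P+1)}$ in $x^*$, and any sequence of $Pn$ visits misses a constant fraction of these words.

For the logarithm, the longest words with a common prefix share a hidden direction. The algorithm can estimate it only from the components that it visits after finding that prefix.

## 4 Conclusion

The best squared error after $P$ passes over a strongly convex finite sum is $\widetilde\Theta(n^{-(P+1)})$. For one pass, recursive momentum with step sizes that fall and then rise is optimal up to an absolute constant. For fixed $P\ge2$ our bounds differ by a factor $\log^Pn$, and the upper bound assumes $n\ge\kappa^3$. Closing this gap, and removing the need to know $\mu$ and $L$, remain open.

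## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[4] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[5] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[6] D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. Annals of Statistics, 2024.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

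[8] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Annals of Statistics, 2021.

[9] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[10] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. JMLR, 2024.

[11] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

[12] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[13] A. King, R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. Mathematics of Operations Research, 1993.

[14] C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

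[15] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[16] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[17] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.

[18] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[19] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[20] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.

[21] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

[22] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

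[23] R. Serfling. Probability inequalities for the sum in sampling without replacement. Annals of Statistics, 1974.

[24] O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.

[25] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[26] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. arXiv:2209.14853, 2022.

## A Appendix outline

- Section B fixes the notation, and Section C proves two basic lemmas.
- Sections D, E and F analyze BRIDGE-STORM, BRIDGE-STORM-MP and BRIDGE-STORM-HF.
- Section G proves the lower bounds.
- Section H collects elementary inequalities.

## B Assumptions and notations

### B.1 Assumptions

We use Assumptions 1 and 2 and take $n\ge4\tau$ in the upper bounds. With Section F in mind, we analyze Algorithm 1 for every deterministic schedule that satisfies
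$$n-2\tau\le T\le n-\tau,\qquad\frac8{\mu b_t}\le\gamma_t\le\frac{64}{\mu b_t}\quad(\tau\le t<T).\tag{3}$$
Note that $T\ge n/2$, and that $t\ge b_t\ge\tau/2\ge256\kappa$ for $\tau\le t\le T$. From here on, $O(\cdot)$ hides only absolute constants.

### B.2 Notations

Let $\mathcal F_t$ be generated by $\pi(1),\dots,\pi(t)$, and write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. Both $x_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable. For vectors $a_1,\dots,a_n$ with mean $\bar a$, put $\operatorname{Var}(a_i):=\frac1n\sum_i\|a_i-\bar a\|^2$. Define
$$g_i(x):=\nabla f_i(x)-\nabla f_i(x^*),\qquad G_t(x):=\frac1{n-t}\sum_{s>t}g_{\pi(s)}(x),$$
$$\zeta_i:=\nabla f_i(x^*)-\nabla F(x^*),\qquad B_t:=\sum_{s\le t}\zeta_{\pi(s)}.$$
The function $G_t$ is $\mathcal F_t$-measurable.

Let $u^*:=-\nabla F(x^*)\in\partial\psi(x^*)$. Choose $u_\tau\in\partial\psi(x_0)$ with $\|\nabla F(x_0)+u_\tau\|=\Gamma$. For $t\ge\tau$, the proximal step gives
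$$u_{t+1}:=\frac{x_t-x_{t+1}}{\gamma_t}-d_t\in\partial\psi(x_{t+1}).$$
We track the vectors
$$h_t:=G_t(x_t)+u_t-u^*,\qquad\epsilon_t:=td_t-\sum_{s\le t}\nabla f_{\pi(s)}(x^*)-tG_t(x_t),$$
$$Z_t:=(t+1)\big(\nabla f_{\pi(t+1)}(x_{t+1})-\nabla f_{\pi(t+1)}(x_t)\big),$$
and the numbers
$$\mathbf H_t:=t^2\,\mathbb E\|h_t\|^2,\quad\mathbf D_t:=t^2\,\mathbb E\|d_t+u_t\|^2,\quad\mathbf E_t:=\mathbb E\|\epsilon_t\|^2,\quad\mathbf Z_t:=\mathbb E\|Z_t\|^2.$$
Finally, let $\Lambda:=\log(n/\kappa)\ge1$ and $W:=\sigma^2\Lambda+\kappa\Gamma^2$.

## C Basic analysis

The first lemma shows that $h_t$ controls both the distance to $x^*$ and the gradient noise.

**Lemma C.1.** *Let $0\le t<s\le n$. Let $x$ and $u\in\partial\psi(x)$ be $\mathcal F_t$-measurable, and put $h=G_t(x)+u-u^*$. Then*
$$\mu\|x-x^*\|\le\|h\|,\qquad\mathbb E_t\|g_{\pi(s)}(x)\|^2\le\kappa\|h\|^2.$$

*Proof.* Lemma H.2 and the monotonicity of $\partial\psi$ give
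$$\mu\|x-x^*\|^2\le\langle G_t(x),x-x^*\rangle\le\langle h,x-x^*\rangle.$$
This proves the first claim. Given $\mathcal F_t$, the index $\pi(s)$ is uniform over the unread indices. By Lemma H.2 again,
$$\mathbb E_t\|g_{\pi(s)}(x)\|^2\le L\langle G_t(x),x-x^*\rangle\le L\|h\|\,\|x-x^*\|\le\kappa\|h\|^2.\qquad\square$$

The lemma does not use $n\ge4\tau$. Take $t=0$, $x=x_0$ and $u=u_\tau$, so that $\|h\|=\Gamma$. Since $\sqrt{\operatorname{Var}}$ is a seminorm, we obtain
$$\frac1n\sum_i\|g_i(x_0)\|^2\le\kappa\Gamma^2,\qquad\Big|\sigma-\sqrt{\operatorname{Var}(\nabla f_i(x_0))}\Big|\le\sqrt\kappa\,\Gamma.\tag{4}$$

**Lemma C.2.** *For $\tau\le t\le T$, let $\nu_t:=d_t-\mathbb E_t\nabla f_{\pi(t+1)}(x_t)$. Then*
$$\mathbf H_t\le3\big(\mathbf D_t+\mathbf E_t+2b_t\sigma^2\big),\qquad\mathbb E\|\nu_t\|^2\le\frac{2\mathbf E_t}{b_t^2}+\frac{4\sigma^2}{b_t}.$$

*Proof.* The definition of $\epsilon_t$ reads
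$$td_t=\epsilon_t+B_t+t\nabla F(x^*)+tG_t(x_t).$$
Hence $th_t=t(d_t+u_t)-\epsilon_t-B_t$. The vectors $\zeta_i$ sum to zero, so
$$\mathbb E_t\nabla f_{\pi(t+1)}(x_t)=G_t(x_t)+\nabla F(x^*)-\frac{B_t}{n-t}.$$
Hence $\nu_t=\epsilon_t/t+B_t/b_t$. Both claims now follow from $b_t\le t$ and from $\mathbb E\|B_t\|^2\le2b_t\sigma^2$, which is Lemma H.1. $\square$

## D Analysis of BRIDGE-STORM

We prove the following statement, which implies Theorem 2.1.

**Theorem D.1.** *For every schedule satisfying (3),*
$$\mathbf H_T=O(\kappa W),\qquad\sum_{t=\tau}^{T-1}\frac{\mathbf H_t}{t^2}=O(W).$$

### D.1 Analysis of $\mathbf E_t$

**Lemma D.2.** *For $\tau\le t<T$,*
$$\mathbf E_{t+1}\le\mathbf E_t+3\mathbf Z_t+\frac{3\kappa\mathbf H_t}{b_t^2}.$$

*Proof.* Write $g=g_{\pi(t+1)}$. The update (2) gives
$$\epsilon_{t+1}-\epsilon_t=(t+1)\big(g-G_{t+1}\big)(x_{t+1})-t\big(g-G_t\big)(x_t).$$
Since $(n-t)G_t=g+(n-t-1)G_{t+1}$, we have $g-G_{t+1}=\frac{n-t}{n-t-1}(g-G_t)$. Also, $\mathbb E_tg(x)=G_t(x)$ for $x\in\{x_t,x_{t+1}\}$. Therefore $\epsilon_{t+1}-\epsilon_t=Y-\mathbb E_tY$, where
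$$Y=\frac{(t+1)(n-t)}{n-t-1}\,g(x_{t+1})-t\,g(x_t)=\frac{n-t}{n-t-1}\Big(Z_t+\frac t{b_t}\,g(x_t)\Big).$$
The last equality uses $(t+1)(n-t)-t(n-t-1)=n$.

Thus $\epsilon_t$ is a martingale, and $\mathbf E_{t+1}\le\mathbf E_t+\mathbb E\|Y\|^2$. We have $2\big(\frac{n-t}{n-t-1}\big)^2\le3$ because $n-t>\tau$. Lemma C.1 gives $t^2\,\mathbb E\|g(x_t)\|^2\le\kappa\mathbf H_t$, and the claim follows. $\square$

### D.2 Analysis of $\mathbf D_t$

The next bound keeps $\mathbf Z_t$ on the left-hand side. This term will pay for the growth of $\mathbf E_t$.

**Lemma D.3.** *For $\tau\le t<T$,*
$$\mathbf D_{t+1}+\frac{b_t}{128\kappa}\mathbf Z_t\le\Big(1-\frac3{b_t}\Big)\mathbf D_t+\frac{5\mathbf E_t}{b_t}+14\sigma^2.$$

*Proof.* Write $i=\pi(t+1)$ and $b=b_t$, and define
$$M:=(t+1)(d_t+u_{t+1})=\frac{t+1}{\gamma_t}(x_t-x_{t+1}),\qquad\xi:=\nabla f_i(x_t)-\mathbb E_t\nabla f_i(x_t).$$
The update (2) can be written as
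$$(t+1)(d_{t+1}+u_{t+1})=M+Z_t+\xi-\nu_t.$$
The vectors $M$ and $\nu_t$ are $\mathcal F_t$-measurable, and $\mathbb E_t\xi=0$. Expand the square, and use $\|Z_t+\xi-\nu_t\|^2\le2\|Z_t\|^2+2\|\xi-\nu_t\|^2$ and $-2\langle M,\nu_t\rangle\le\|M\|^2/b+b\|\nu_t\|^2$. This gives
$$\mathbf D_{t+1}\le\Big(1+\frac1b\Big)\mathbb E\|M\|^2+\underbrace{2\,\mathbb E\langle M,Z_t\rangle+2\mathbf Z_t}_{(i)}+\underbrace{(b+2)\,\mathbb E\|\nu_t\|^2}_{(ii)}+\underbrace{2\,\mathbb E\|\xi\|^2}_{(iii)}.$$

For $(i)$, add the two lower bounds of Lemma H.2 for $f_i$ at the points $x_t$ and $x_{t+1}$:
$$2\langle M,Z_t\rangle\le-\gamma_t\mu\|M\|^2-\frac{\|Z_t\|^2}{\gamma_tL}.$$
By (3) and $b\ge256\kappa$,
$$(i)\le-\frac8b\,\mathbb E\|M\|^2-\Big(\frac b{64\kappa}-2\Big)\mathbf Z_t\le-\frac8b\,\mathbb E\|M\|^2-\frac b{128\kappa}\mathbf Z_t.$$

For $(ii)$, Lemma C.2 and $b+2\le2b$ give $(ii)\le4\mathbf E_t/b+8\sigma^2$.

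For $(iii)$, note that $\xi$ is $g_i(x_t)+\zeta_i$ minus its conditional mean. Lemmas C.1 and C.2, with $b\le t$ and $4\kappa/b\le1/3$, give
$$(iii)\le4\sigma^2+\frac{4\kappa\mathbf H_t}{t^2}\le4\sigma^2+\frac{\mathbf H_t}{3b}\le6\sigma^2+\frac{\mathbf D_t+\mathbf E_t}b.$$

It remains to bound $M$. The monotonicity of $\partial\psi$ gives $\langle u_t-u_{t+1},d_t+u_{t+1}\rangle\ge0$, so $\|d_t+u_{t+1}\|\le\|d_t+u_t\|$. Since $(1+1/t)^2\le1+3/b$,
$$\Big(1-\frac7b\Big)\mathbb E\|M\|^2\le\Big(1-\frac7b\Big)\Big(1+\frac3b\Big)\mathbf D_t\le\Big(1-\frac4b\Big)\mathbf D_t.$$
Adding the bounds proves the lemma. $\square$

### D.3 Combining the bounds

*Proof of Theorem D.1.* Define the potential
$$\Psi_t:=\frac{\mathbf D_t}{b_{t-1}}+\frac{\mathbf E_t}{384\kappa}+\sum_{s=\tau}^{t-1}\frac{\mathbf D_s}{b_s^2}.$$
Divide Lemma D.3 by $b_t$ and use $1/b_t\le1/b_{t-1}+1/b_t^2$ from Lemma H.3:
$$\frac{\mathbf D_{t+1}}{b_t}+\frac{\mathbf Z_t}{128\kappa}\le\frac{\mathbf D_t}{b_{t-1}}-\frac{2\mathbf D_t}{b_t^2}+\frac{5\mathbf E_t}{b_t^2}+\frac{14\sigma^2}{b_t}.$$
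Divide Lemma D.2 by $384\kappa$ and use Lemma C.2:
$$\frac{\mathbf E_{t+1}}{384\kappa}\le\frac{\mathbf E_t}{384\kappa}+\frac{\mathbf Z_t}{128\kappa}+\frac{\mathbf D_t+\mathbf E_t}{b_t^2}+\frac{2\sigma^2}{b_t}.$$
When we add these inequalities, $\mathbf Z_t$ cancels:
$$\Psi_{t+1}\le\Psi_t+\frac{6\mathbf E_t}{b_t^2}+\frac{16\sigma^2}{b_t}\le\Big(1+\frac{2304\kappa}{b_t^2}\Big)\Psi_t+\frac{16\sigma^2}{b_t}.$$
By Lemma H.3, $\sum_t2304\kappa/b_t^2\le9216\kappa/(\tau-1)\le1$ and $\sum_t1/b_t\le2\Lambda$. Hence
$$\Psi_t\le e\,(\Psi_\tau+32\sigma^2\Lambda)\qquad(\tau\le t\le T).\tag{5}$$

Next we bound $\Psi_\tau$. Lemma H.1 and (4) give
$$\mathbf D_\tau\le\tau^2\Gamma^2+\tau\,(2\sigma^2+2\kappa\Gamma^2).$$
We also have
$$\epsilon_\tau=\frac n{n-\tau}\sum_{s\le\tau}\big(g_{\pi(s)}(x_0)-G_0(x_0)\big),$$
so the same two facts give $\mathbf E_\tau\le2\tau\kappa\Gamma^2$. Since $b_{\tau-1}\ge\tau/2$ and $\tau=O(\kappa)$, we get $\Psi_\tau=O(\sigma^2+\kappa\Gamma^2)$. By (5), $\Psi_t=O(W)$ for all $\tau\le t\le T$.

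In particular, $\mathbf E_t=O(\kappa W)$ for all such $t$. Both $b_{T-1}$ and $b_T$ are at most $2\tau+1=O(\kappa)$. Thus $\mathbf D_T=O(\kappa W)$, and Lemma C.2 gives $\mathbf H_T=O(\kappa W)$. Finally, Lemmas C.2 and H.3 give
$$\sum_{t=\tau}^{T-1}\frac{\mathbf H_t}{t^2}\le3\sum_{t=\tau}^{T-1}\frac{\mathbf D_t+\mathbf E_t+2b_t\sigma^2}{b_t^2}\le3\Psi_T+O\Big(\frac{\kappa W}\tau\Big)+12\sigma^2\Lambda=O(W).\qquad\square$$

*Proof of Theorem 2.1.* Lemma C.1 gives $\|x_T-x^*\|\le\|h_T\|/\mu$. Since $T\ge n/2$, Theorem D.1 gives $\mathbb E\|h_T\|^2=O(\kappa W/n^2)$. This proves the first claim.

The vector $\nabla F(x_T)+u_T=h_T+G_0(x_T)-G_T(x_T)$ lies in $\partial\Phi(x_T)$. Therefore
$$\operatorname{dist}(0,\partial\Phi(x_T))\le\|h_T\|+2L\|x_T-x^*\|\le3\kappa\|h_T\|.\tag{6}$$
By convexity, $\Phi(x_T)-\Phi(x^*)\le3\kappa\|h_T\|\,\|x_T-x^*\|\le3L\|h_T\|^2/\mu^2$. $\square$

## E Analysis of BRIDGE-STORM-MP

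The linear shifts in Algorithm 2 sum to zero. They leave $F$, $x^*$, $\mu$, $L$ and the functions $g_i$ unchanged. Let $\sigma_k$, $\Gamma_k$ and $W_k$ be the parameters of the instance solved in pass $k$. They are determined by the earlier passes.

**Lemma E.1.** *If $n\ge\max\{4\tau,\kappa^3\}$, then $\mathbb EW_{k+1}\le\frac{C\kappa\Lambda}n\,\mathbb EW_k$.*

*Proof.* Condition on the passes before pass $k$. We have
$$\sigma_{k+1}^2=\operatorname{Var}\big(\nabla f_i(x^*)-c_i'\big)\le\frac1n\sum_i\|c_i'-\nabla f_i(x^*)\|^2.$$
Split the sum into the first $\tau$ visits, the visits $\tau+1,\dots,T$, and the remaining visits. Apply (4) to the first group and Lemma C.1 to the other two. By Theorem D.1,
$$n\,\mathbb E\sigma_{k+1}^2\le\tau\kappa\Gamma_k^2+\kappa\sum_{t=\tau}^{T-1}\frac{\mathbf H_t}{t^2}+(n-T)\frac{\kappa\mathbf H_T}{T^2}=O(\kappa W_k).$$
By (6) and $n\ge\kappa^3$,
$$\kappa\,\mathbb E\Gamma_{k+1}^2=O(\kappa^4W_k/n^2)=O(\kappa W_k/n).$$
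Since $W_{k+1}=\sigma_{k+1}^2\Lambda+\kappa\Gamma_{k+1}^2$, the lemma follows. $\square$

*Proof of Theorem 2.2.* We have $W_1\le\Lambda V^2$, so Lemma E.1 gives $\mathbb EW_P\le(C\kappa\Lambda/n)^{P-1}\Lambda V^2$. Apply Theorem 2.1 to the last pass, conditionally on the earlier ones. $\square$

## F Algorithm BRIDGE-STORM-HF and its analysis

The idea is to round the schedules for different horizons so that they share their beginnings. Then only $O(\log t)$ different runs are alive at time $t$. Write $\tau=2^{j_0}$. A *state* is a pair consisting of an iterate and a gradient estimate.

---
**Algorithm 3: BRIDGE-STORM-HF**

Every level $j\ge j_0$ holds a state. At time $\tau$, all states equal $\big(x_0,\frac1\tau\sum_{s\le\tau}\nabla f_s(x_0)\big)$. Let $S_t^j$ be the state with which level $j$ arrives at time $t$.

For $t=\tau,\tau+1,\dots$:

1. For each $j\ge j_0$ such that $2^{j+1}$ divides $t$, overwrite the state of level $j$ by $S_t^{j+1}$.
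2. Each level $j$ performs the update (2) with the component $f_{t+1}$ and the step size $16/(\mu\min\{t,2^j\})$.

**Output at time $n\ge4\tau$:** the iterate $\bar x_n$ of $S^{j_0}_{T}$, where $T=\tau(\lfloor n/\tau\rfloor-1)$.

---

At time $t$, the levels with $2^j\ge t$ have never been overwritten and have used identical step sizes. One stored state represents all of them. To report $\bar x_n$, it suffices to keep the iterates of level $j_0$ at the last two multiples of $\tau$. This gives the costs stated in Theorem 2.6.

**Lemma F.1.** *For each $n\ge4\tau$, the point $\bar x_n$ equals the output of Algorithm 1 on $f_1,\dots,f_n$, read in this order, with a deterministic schedule satisfying (3).*

*Proof.* Put $n_j:=2^j(\lfloor n/2^j\rfloor-1)$. Then $2^j\le n-n_j<2^{j+1}$, so $T=n_{j_0}$ satisfies (3).

The number $n_{j+1}$ is a multiple of $2^{j+1}$, and $n_j-n_{j+1}\in\{2^j,2^{j+1}\}$. Hence level $j$ is not overwritten strictly between the times $n_{j+1}$ and $n_j$. If $n_{j+1}>0$, then $n_{j+1}>\tau$, and $S^j_{n_j}$ is obtained from $S^{j+1}_{n_{j+1}}$ by steps of level $j$. At the first $j\ge j_0$ with $n_{j+1}\le0$, the state $S^j_{n_j}$ is obtained from the initial state by steps of level $j$.

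Thus $\bar x_n$ comes from a single run that uses the step size of level $j$ at the times $n_{j+1}\le t<n_j$. At these times $2^j<n-t<2^{j+2}$. Lemma H.3 then gives
$$\frac1{2b_t}\le\frac1{\min\{t,2^j\}}\le\frac4{b_t},$$
which is the step size condition in (3). $\square$

*Proof of Theorem 2.6.* Permuting $f_1,\dots,f_n$ by an independent uniform permutation does not change their joint law. It also does not change $x_n^*$ or the parameters $\sigma$ and $\Gamma$ of this finite sum. The proof of Theorem 2.1 holds for every schedule satisfying (3). By Lemma F.1,
$$\mathbb E\|\bar x_n-x_n^*\|^2\le\frac{C\kappa\log n}{\mu^2n^2}\,\mathbb E[\sigma^2+\kappa\Gamma^2].$$
Fix $u\in\partial\psi(x_0)$. Jensen's inequality gives $\mathbb E\Gamma^2\le\mathbb E\|\nabla f_1(x_0)+u\|^2$. By (4), $\mathbb E\sigma^2\le2\,\mathbb E\|\nabla f_1(x_0)\|^2+2\kappa\,\mathbb E\Gamma^2$. Both bounds are finite and independent of $n$. $\square$

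## G Analysis of the lower bounds

We take $\mu=1$, $x_0=0$ and $\psi=0$. Sections G.1 to G.3 prove Theorem 2.3. For part (b) we use the construction with $P=1$.

### G.1 The hard instance

Let $K:=\kappa-5$, so that $\kappa/6\le K\le n$. A *word* is a sequence of distinct letters from $[n]$ whose length is between $1$ and $P+1$. We write $wi$ for the word $w$ followed by the letter $i$.

Fix an orthonormal basis of a space $\mathbb R^J$. It has one vector $v_w$ for each word $w$ and one further vector $\theta_w$ for each word of length $P$. Define
$$z_w:=v_w\quad(|w|\le P),\qquad z_{wi}:=v_{wi}+\frac{\theta_w}{\sqrt K}\quad(|w|=P),\qquad q_{wi}:=z_w-\sqrt K\,z_{wi}.$$
For $\rho\ge0$ and a linear isometry $U:\mathbb R^J\to\mathbb R^d$, let $R(x):=\sqrt{1+\|x\|^2}$ and
$$f_i(x):=\|x\|^2-\langle Uz_i,x\rangle+\frac12\sum_{w:\ |w|\le P,\ i\notin w}\big(\langle Uq_{wi},x\rangle-\rho R(x)\big)_+^2.\tag{7}$$
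The flat region of each term widens with $\|x\|$. This lets us handle queries of any norm.

**Lemma G.1.** *For all sufficiently small $\rho>0$, independently of $d$ and $U$, each $f_i$ is $1$-strongly convex and $\kappa$-smooth, and $0<V^2\le5$.*

*Proof.* Consider one term of the sum. Write $q=Uq_{wi}$ and $s(x)=\langle q,x\rangle-\rho R(x)$. The term has a locally Lipschitz gradient, and almost everywhere its Hessian is
$$\mathbf 1[s>0]\Big((q-\rho\nabla R)(q-\rho\nabla R)^\top-\rho s\,\nabla^2R\Big).$$
We have $\|\nabla R\|\le1$, $\|\nabla^2R\|\le1/R$ and $s\le\|q\|R$. So this matrix is within $3\rho\|q\|+\rho^2$ of $\mathbf 1[s>0]\,qq^\top$ in operator norm.

For fixed $i$, the vectors $q_{wi}$ involve disjoint sets of basis vectors, and $\|q_{wi}\|^2\le K+2$. There are at most $J$ of them. If $J(3\rho\sqrt{K+2}+\rho^2)\le1$, it follows that $I\preceq\nabla^2f_i\preceq(K+5)I$ almost everywhere.

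The gradients $\nabla f_i(0)=-Uv_i$ are orthonormal, so $\Gamma^2=1/n$. By (4) and $\kappa\le n$, we get $\sigma\le2$ and $V^2\le5$. $\square$

The function $F$ is invariant under reflection through the range of $U$. Its minimizer is therefore $x^*=Uy_\rho$, where $y_\rho$ is the minimizer for $d=J$ and $U=I$. In that case strong convexity gives $\|y_\rho-y_0\|\le\|\nabla F(y_0)\|$, which tends to zero as $\rho\to0$.

**Lemma G.2.** *We have $y_0=\sum_w\alpha_{|w|}z_w$, where*
$$\alpha_{P+1}\ge\frac1{3n}\Big(\frac{\sqrt K}{6n}\Big)^P.$$

*Proof.* Put $K_k:=K$ for $k<P$ and $K_P:=K+n-P$. For $y=\sum_w\alpha_{|w|}z_w$ and $|w|=k\le P$,
$$\langle q_{wi},y\rangle=s_k:=\alpha_k-K_k\alpha_{k+1}/\sqrt K.\tag{8}$$
Set $s_0:=1/\sqrt K$ and $s_{P+1}:=0$. Take $\rho=0$. If all $s_k$ are nonnegative, then $n\nabla F(y)$ is the combination of the vectors $z_w$ with coefficients
$$2n\alpha_k+(n-k)s_k-\sqrt K\,s_{k-1},\qquad k=|w|.\tag{9}$$
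We now choose the $\alpha_k$ so that these coefficients vanish.

Let $A_{P+1}:=2n$. For $k=P,\dots,1$, define
$$\beta_k:=(1+K_k/A_{k+1})^{-1},\qquad A_k:=2n+(n-k)\beta_k.$$
Since $K_k\le2n$, induction gives $\beta_k\in[\frac12,1]$ and $A_k\in[2n,3n]$. Set $\alpha_1:=1/A_1$ and $\alpha_{k+1}:=\sqrt K\beta_k\alpha_k/A_{k+1}$.

Then (8) gives $s_k=\beta_k\alpha_k>0$ for $1\le k\le P$, and (9) equals $A_k\alpha_k-\sqrt Ks_{k-1}=0$. Hence $y=y_0$. Finally, $\alpha_1\ge1/(3n)$ and $\alpha_{k+1}\ge\sqrt K\alpha_k/(6n)$. $\square$

### G.2 What an algorithm can discover

By repeating its last query, we may assume that the algorithm makes exactly $Q$ queries $(i_s,x_s)$. We write $x_{Q+1}$ for its output.

Call a word *discovered at time $s$* if it is a subsequence of $i_1,\dots,i_s$. Let $\mathcal S_s\subset\mathbb R^J$ be the span of the vectors $z_w$ over these words. Let $\Pi_s$ be the orthogonal projection onto $\mathcal S_s^\perp$.

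**Lemma G.3.** *Suppose that $\|\Pi_Qy_0\|\ge\eta>0$ for every index sequence within the visit budget. Then there are $\rho>0$ and $d$ such that every algorithm has $\mathbb E\|x_{\rm out}-x^*\|^2\ge\eta^2/8$ for some $U$.*

*Proof.* Draw $U$ uniformly at random. We first run the algorithm against a modified oracle. At query $s$, this oracle keeps only the terms of (7) whose word $w$ is discovered at time $s-1$. For each such term, $wi_s$ is discovered at time $s$, and so is the one-letter word $i_s$. The answer therefore depends on $U$ only through its restriction to $\mathcal S_s$.

Let $\mathcal G_s$ be generated by the algorithm's random seed, the indices $i_1,\dots,i_s$, and this restriction. The query $(i_s,x_s)$ and the space $\mathcal S_s$ are $\mathcal G_{s-1}$-measurable. By induction and rotation invariance, the restriction of $U$ to $\mathcal S_s^\perp$ is, given $\mathcal G_s$, a uniform isometry into $(U\mathcal S_s)^\perp$. Hence
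$$\mathbb E\big[\|\Pi_{s-1}U^\top x_s\|^2\,\big|\,\mathcal G_{s-1}\big]\le\frac J{d-J}\|x_s\|^2.$$
Put $\lambda:=\rho/\sqrt{K+2}$ and take $d\ge J+2(Q+1)J/\lambda^2$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\|\Pi_{s-1}U^\top x_s\|\le\lambda\|x_s\|\qquad\text{for all }s\le Q+1.\tag{10}$$

Suppose that (10) holds. Let $w$ be undiscovered at time $s-1$, with $|w|\le P$. All its extensions are undiscovered too, so $q_{wi}\perp\mathcal S_{s-1}$. It follows that
$$\langle Uq_{wi},x_s\rangle\le\sqrt{K+2}\,\lambda\|x_s\|<\rho R(x_s).$$
Every dropped term thus vanishes near $x_s$, and the modified run coincides with the true run. By (10) with $s=Q+1$,
$$\|x_{\rm out}-x^*\|\ge\|\Pi_Q(U^\top x_{\rm out}-y_\rho)\|\ge\|\Pi_Qy_\rho\|-\lambda\|x_{\rm out}\|.$$
Therefore
$$(1+\lambda)\|x_{\rm out}-x^*\|\ge\eta-\|y_\rho-y_0\|-\lambda\|y_\rho\|.$$
For small $\rho$, this gives $\|x_{\rm out}-x^*\|\ge\eta/2$. The expected squared error, averaged over $U$, is then at least $\eta^2/8$. $\square$

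### G.3 Counting the undiscovered words

For $|w|=P$, let $r_w$ be the number of words $wi$ discovered at time $Q$. Let $k_w:=n-P-r_w$ be the number of undiscovered ones.

**Lemma G.4.** *We have*
$$\|\Pi_Qy_0\|^2\ge\alpha_{P+1}^2\sum_{|w|=P}\Big(k_w+\frac{k_w^2}{K+r_w}\Big).$$

*Proof.* For $|w|=P$, consider the block spanned by $\theta_w$ and the vectors $v_{wi}$. These blocks are mutually orthogonal. Each vector $z_{w'}$ either lies in one block or is orthogonal to all of them. So we may bound each block separately.

Modulo the discovered vectors, the part of $y_0$ in the block of $w$ is
$$\alpha_{P+1}\Big(\sum_{wi\text{ undiscovered}}v_{wi}+\frac{k_w}{\sqrt K}\,\theta_w\Big).$$
Within this block, $\mathcal S_Q^\perp$ has an orthogonal basis made of the undiscovered $v_{wi}$ and the vector
$$\theta_w-\frac1{\sqrt K}\sum_{wi\text{ discovered}}v_{wi},$$
whose squared norm is $1+r_w/K$. Projecting onto this basis gives the claim. $\square$

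*Proof of Theorem 2.3.* A word has distinct letters, so it is discovered exactly when it is a subsequence of the list of visits.

**Part (a).** Let $m:=\lfloor\delta n/(P+1)\rfloor$. Since $(P+1)(n-m)\ge(P+1-\delta)n$, we can cut the list of visits into $P+1$ consecutive segments of length at most $n-m$. Each segment misses at least $m$ letters.

Consider a word of length $P+1$ whose $j$-th letter is missing from the $j$-th segment for every $j$. By induction on $j$, any occurrence of this word as a subsequence has its $j$-th letter after the $j$-th segment. For $j=P+1$ this is impossible, so the word is undiscovered. Counting such words with distinct letters, and using $n\ge2(P+1)^2/\delta$,
$$\sum_{|w|=P}k_w\ge(m-P)^{P+1}\ge\Big(\frac{\delta n}{2(P+1)}\Big)^{P+1}.$$
By Lemmas G.2 and G.4, we may apply Lemma G.3 with
$$\eta^2=\frac1{9n}\Big(\frac K{36n}\Big)^P\Big(\frac\delta{2(P+1)}\Big)^{P+1}.$$
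Since $K\ge\kappa/6$ and $V^2\le5$, part (a) follows.

**Part (b).** Rank the letters by the time of their first visit, with unvisited letters last. If the letter $w$ has rank $j$, it does not appear before the $j$-th visit. There are at most $n$ visits, so $r_w\le n-j$ and $k_w\ge j-1$. Summing over the last $\lfloor n/2\rfloor$ ranks,
$$\sum_{|w|=1}\frac{k_w^2}{K+r_w}\ge\frac{n^2}4\sum_{r=0}^{\lfloor n/2\rfloor-1}\frac1{K+r}\ge\frac{n^2}4\log\Big(1+\frac n{3K}\Big)\ge\frac{n^2}{12}\log\Big(1+\frac n\kappa\Big).$$
Lemma G.2 gives $\alpha_2^2\ge K/(324n^4)$. We may thus apply Lemma G.3 with $\eta^2=c\kappa\log(1+n/\kappa)/n^2$. Since $V^2\le5$, part (b) follows. $\square$

*Proof of Corollary 2.4.* Theorem 2.2 with $P=\lfloor a\rfloor$ gives the upper bound, because $a<P+1$. If $a>2$, Theorem 2.3(a) with $P=\lfloor a\rfloor-1$ gives the lower bound, because $a>\lfloor a\rfloor$.

If $1<a<2$, take $f_i(x)=x^2/2-s_ix$ with independent uniform signs $s_i$. Then $V^2\le1+\kappa$, and $x^*$ is the mean of the signs. At least $\delta n$ signs are never seen, so the expected squared error is at least $\delta/n$. $\square$

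### G.4 One gradient per component

*Proof of Theorem 2.5.* Let $\ell:=n^{-1/2}$, and define
$$\phi_0(x):=0,\qquad\phi_1(x):=\ell\cos(x/\ell),\qquad\phi_2(x):=\ell\sin(x/\ell).$$
Under hypothesis $k\in\{0,1,2\}$, let $f_i'(x)=2x+\phi_k(x)+z_i$, where the $z_i$ are independent standard Gaussians. Then $1\le f_i''\le3$ and $\mathbb EV^2\le1+6/n\le4$. Also, $V>0$ almost surely.

The components are i.i.d., so we may relabel them so that the $t$-th query $x_t$ goes to $f_t$. Let $Y_t$ be the answer. Let $\mathbb P_k$ be the law of the seed and the transcript under hypothesis $k$. Given the past, $Y_t$ is Gaussian with mean $2x_t+\phi_k(x_t)$ and variance one. Successive conditioning gives
$$\mathbb E_{\mathbb P_k}\Big(\frac{d\mathbb P_0}{d\mathbb P_k}\Big)^2\le e^{n\ell^2}=e.\tag{11}$$

Under hypothesis $k$, the minimizer is the function $y_k$ of the transcript defined by
$$2y_k+\phi_k(y_k)=\frac1n\sum_t\big(2x_t+\phi_k(x_t)-Y_t\big).$$
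The map $y\mapsto2y+\phi_k(y)$ is $3$-Lipschitz. Hence
$$3|y_k-y_0|\ge\Big|\phi_k(y_0)-\frac1n\sum_t\phi_k(x_t)\Big|.$$
Treat the cases $k=1$ and $k=2$ as the real and imaginary parts of one complex number:
$$|y_1-y_0|+|y_2-y_0|\ge\frac\ell3\Big|e^{\mathrm iy_0/\ell}-\frac1n\sum_te^{\mathrm ix_t/\ell}\Big|\ge\frac\ell{3n}\sum_t\Big(1-\cos\frac{x_t-y_0}\ell\Big).$$

Under $\mathbb P_0$ we have $y_0=-\frac1{2n}\sum_tz_t$. Given the seed and $z_1,\dots,z_{t-1}$, the variable $(x_t-y_0)/\ell$ is Gaussian with variance $(n-t+1)/(4n)$. Its expected cosine is thus at most
$$e^{-(n-t+1)/(8n)}\le1-\frac{n-t+1}{16n}.$$
Summing over $t$ gives $\mathbb E_{\mathbb P_0}\big[|y_1-y_0|+|y_2-y_0|\big]\ge\ell/96$.

Let $\Delta^2:=\max_k\mathbb E_{\mathbb P_k}|x_{\rm out}-y_k|^2$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb P_0}|x_{\rm out}-y_k|\le\sqrt e\,\Delta$ for every $k$. The triangle inequality then gives $\ell/96\le4\sqrt e\,\Delta$, so $\Delta^2\ge c/n$. Since $\mathbb EV^2\le4$, some hypothesis and some realization of the $z_i$ give expected squared error at least $cV^2/(4n)$. $\square$

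## H Basic inequalities

**Lemma H.1.** *For vectors $a_1,\dots,a_n$ and $1\le t\le n$,*
$$\mathbb E\Big\|\sum_{s\le t}(a_{\pi(s)}-\bar a)\Big\|^2=\frac{t(n-t)}{n-1}\operatorname{Var}(a_i)\le\min\{t,2b_t\}\operatorname{Var}(a_i).$$

*Proof.* Expand the square. Each of the $t$ diagonal terms has mean $\operatorname{Var}(a_i)$. The centered vectors sum to zero, so each of the $t(t-1)$ other terms has mean $-\operatorname{Var}(a_i)/(n-1)$. $\square$

**Lemma H.2** ([18, Section 2.1]). *If $f$ is $\mu$-strongly convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient, then for all $x$ and $y$,*
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \frac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\}.$$

**Lemma H.3.** *For $2\le t\le n-1$,*
$$\tfrac12\min\{t,n-t\}\le b_t\le\min\{t,n-t\},\qquad\frac1{b_t}\le\frac1{b_{t-1}}+\frac1{b_t^2}.$$
*Moreover, if $n\ge4\tau$, then*
$$\sum_{t=\tau}^{n-\tau}\frac1{b_t}\le2\log\frac n\kappa,\qquad\sum_{t=\tau}^{n-\tau}\frac1{b_t^2}\le\frac4{\tau-1}.$$

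*Proof.* The first claim follows from $1/b_t=1/t+1/(n-t)$. The second is immediate if $b_{t-1}\le b_t$. Otherwise, $b_{t-1}-b_t=(2t-n-1)/n\le1$ gives
$$\frac1{b_t}-\frac1{b_{t-1}}\le\frac1{b_tb_{t-1}}\le\frac1{b_t^2}.$$
By symmetry, the first sum equals $2\sum_{t=\tau}^{n-\tau}1/t$, which is at most $2\log\frac n{\tau-1}\le2\log\frac n\kappa$. The second sum is at most $4\sum_{t\ge\tau}1/t^2\le4/(\tau-1)$. $\square$
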